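\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\def\epsilon{\varepsilon}

\title[Strongly EFX Orientable Hypergraphs]{On the Structure and Intractability of Strongly EFX Orientable Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In fair division, the pattern of who may value what is a hypergraph whose vertices are the agents and whose edges are the goods. It is \emph{strongly EFX-orientable} if, for all monotone valuations, the goods can be given to incident agents so that the result is envy-free up to any good (EFX). Zeng and Mehta introduced this property for simple graphs and tied it to bipartiteness. Zeng later characterized it on simple graphs by a condition that can be tested in polynomial time.

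We prove that no such characterization exists once a good may interest three agents. Recognizing strongly EFX-orientable hypergraphs of rank three is coNEXP-complete, even if all but six agents are incident to at most three goods. Hence, with no complexity assumption, the property is in neither NP nor coNP. If valuations must be additive, or if the hypergraph is linear (two agents share at most one good), the problem is $\Pi_2^p$-complete. For linear hypergraphs of bounded rank we also give an approximate characterization. A set of agents meeting every good exactly once guarantees an EFX orientation. Conversely, if a linear hypergraph of rank $r$ with $n$ agents and $m$ goods is strongly EFX-orientable, then for every $\epsilon>0$ some set meets all but $\epsilon m+O_{r,\epsilon}(n)$ goods exactly once.
\end{abstract}
\maketitle

\section{Introduction}
When indivisible goods are divided among agents, some envy is usually unavoidable. A demanding substitute for envy-freeness is \emph{envy-freeness up to any good (EFX)} \cite{Car19,PR20}, under which no agent may prefer a proper subset of another agent's bundle to her own. EFX allocations exist for two agents with monotone valuations \cite{PR20} and for three agents with additive valuations \cite{CGM20}. They can fail to exist for three agents with monotone valuations \cite{Akr26}. It is therefore important to know which features of an instance guarantee EFX.

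One such feature is the pattern of interests. Christodoulou, Fiat, Koutsoupias, and Sgouritsa \cite{CFKS23} represent agents by vertices and goods by edges, where a good matters only to the agents it contains. An \emph{orientation} gives every good to one of these agents, so no good is wasted on an outsider. They showed that EFX orientations need not exist, and asked which graphs always have one.

Zeng and Mehta \cite{ZM24} named these graphs \emph{strongly EFX-orientable}. They proved that simple bipartite graphs have the property, and that every simple graph with the property is $3$-colorable. They asked for a full characterization, for the complexity of recognition, and whether it suffices to consider additive valuations. Zeng \cite{Zen26} then found the characterization. A connected simple graph $G$ is strongly EFX-orientable exactly when it is bipartite, or it has just one nonbipartite block and some vertex $v$ of degree two in that block leaves $G-v$ bipartite. This can be tested in polynomial time, although deciding whether \emph{given} valuations admit an EFX orientation is NP-hard \cite{CFKS23}.

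Graphs only cover goods that interest two agents, whereas every fair division instance has a hypergraph of interests. The general form of the question is the following.
\begin{quote}
Which patterns of interest guarantee an EFX orientation, whatever the valuations are?
\end{quote}

\subsection{Our Contributions}
We show that this question has no efficiently checkable exact answer, and we answer it approximately for linear hypergraphs of bounded rank. Here the \emph{rank} is the largest size of an edge, and a hypergraph is \emph{linear} if any two agents share at most one good.

\begin{itemize}
\item Our main result is that recognizing strongly EFX-orientable hypergraphs is coNEXP-complete. This holds for rank three, with all but six agents of degree at most three (Theorem~\ref{thm:main}).
\item Unconditionally, then, the property is in neither NP nor coNP. It cannot be characterized by the existence of a polynomial-size, efficiently checkable coloring or decomposition, nor by an efficiently recognizable family of forbidden subhypergraphs (Corollary~\ref{cor:nochar}).
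\item For additive valuations, recognition is $\Pi_2^p$-complete. On linear hypergraphs the additive and monotone guarantees coincide, and recognition is $\Pi_2^p$-complete already for rank three and maximum degree three (Proposition~\ref{prop:add} and Theorem~\ref{thm:pi2}).
\item On linear hypergraphs, the role of bipartiteness is played by an \emph{exact transversal}, a set of agents meeting every good exactly once. Having one is sufficient (Theorem~\ref{thm:suf}). For rank at most $r$, it is also necessary after deleting $\epsilon m+O_{r,\epsilon}(n)$ of the $m$ goods, where $n$ is the number of agents (Theorem~\ref{thm:nec}).
\end{itemize}

The difficulty in the main result is that valuations are not part of the input, so a reduction cannot prescribe them. We instead treat a bad valuation profile as a strategy for three provers who cannot communicate. A prover is a pair of agents sharing many goods. A question is the set of goods left for the pair to divide, and the answer is whether one of the two prefers her part to an outside good. Suitable valuations force any desired table of answers. Conversely, we show that arbitrary monotone valuations either define such tables or fail a test built into the hypergraph, and that failing the test yields an EFX orientation.

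\subsection{Further Related Work}
We mention the closest results and the sources of our tools.
\medskip

\noindent{\bf Orientations for Given Valuations.}
Deciding whether given valuations admit an EFX orientation has been studied on graphs \cite{CFKS23,DEGK24,BGRS25} and multigraphs \cite{DEGK24,Hsu24,Afs24}. For the weaker notion EF1, an orientation exists on every hypergraph and for all monotone valuations \cite{DEGK24}. The EF1 version of our recognition problem is thus trivial.
\medskip

\noindent{\bf Unrestricted Allocations.}
If goods may go to non-incident agents, EFX allocations exist on simple graphs \cite{CFKS23} and on hypergraphs of girth at least four \cite{LSS26}. The first counterexample in \cite{Akr26} came from a SAT encoding of the agents' orders on bundles. Our upper bound uses the same exponential-size search. Our lower bound shows that, for orientations, no polynomial-time encoding into SAT exists.
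\medskip

\noindent{\bf Hardness Beyond NP.}
Deciding whether given additive valuations admit an envy-free and Pareto optimal allocation is $\Sigma_2^p$-complete \cite{KBKZ09}; see \cite{BT26} for recent results. Finding an EFX allocation can take exponentially many value queries \cite{PR20}. In our problem there is no oracle, and the input is just a hypergraph.
\medskip

\noindent{\bf Techniques.}
Our sufficient condition extends the argument for bipartite graphs in \cite{ZM24}; sequential picking on hypergraphs also appears in \cite{LSS26}. Alternating valuable and worthless edges are used in \cite{CFKS23,ZM24}, and star forests as obstructions in \cite{Zen26}. The three-prover viewpoint comes from multi-prover proofs \cite{BFL91}. Our necessary condition uses the known idea that revealing a few random coordinates makes the others nearly independent \cite{Mon08,RT12,BH13}.
\medskip

\noindent{\bf Organization.}
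Section~\ref{sec:prel} gives the definitions. Sections~\ref{sec:nec} and~\ref{sec:suf} prove the necessary and the sufficient condition. Section~\ref{sec:add} encodes circuits in hypergraphs and treats additive valuations. Section~\ref{sec:gen} proves the main theorem, and Section~\ref{sec:disc} lists open questions. Sections~\ref{sec:suf}--\ref{sec:gen} do not depend on Section~\ref{sec:nec}.

\section{Preliminaries}\label{sec:prel}
Let $H=(V,E)$ be a hypergraph with $n$ vertices, called agents, and $m$ distinct nonempty edges, called goods. Let $E(v)$ be the set of goods containing $v$, and let $d(v)=|E(v)|$. Agent $v$ has a monotone valuation $f_v:2^E\to\mathbb{R}_{\ge0}$ with $f_v(Y)=f_v(Y\cap E(v))$ for all $Y$. We write $f_v(g)$ for $f_v(\{g\})$. The valuation is \emph{additive} if $f_v(Y)=\sum_{g\in Y}f_v(g)$.

An \emph{orientation} is a partition $X=(X_v)_{v\in V}$ of $E$ into possibly empty bundles $X_v\subseteq E(v)$. Agent $u$ \emph{envies} $v$ if $f_u(X_v)>f_u(X_u)$. The orientation is \emph{EFX} if
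\[
f_u(X_u)\ge f_u(X_v-g)\qquad\text{for all }u,v\in V\text{ and }g\in X_v.
\]
As in \cite{CFKS23,ZM24,Zen26}, this includes goods $g$ that are worthless to $u$.

\begin{definition}
A hypergraph is \emph{strongly EFX-orientable} if every profile of monotone valuations admits an EFX orientation. It is \emph{additively strongly EFX-orientable} if every profile of additive valuations does.
\end{definition}

Both properties survive the deletion of an isolated agent or of a good. For the latter, make the good worthless, take an EFX orientation, and discard the good. We will often use the following observation.

\begin{lemma}\label{lem:basic}
Let $X$ be an EFX orientation and let $u\ne v$.
\begin{enumerate}
\item[(a)] If $g\in X_v$ and $f_u(g)>f_u(X_u)$, then $X_v=\{g\}$.
\item[(b)] If $X_v\not\subseteq E(u)$, then $u$ does not envy $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), removing any other good of $X_v$ would leave envy. In (b), apply EFX to a good of $X_v\setminus E(u)$.
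\end{proof}

\section{Strong EFX Orientability: Necessary Condition via Nearly Exact Transversals}\label{sec:nec}
In this section we show that a strongly EFX-orientable linear hypergraph of bounded rank nearly has an exact transversal. The valuations we use constrain fewer than $n$ pairs of agents, while we need to control almost all adjacent pairs. We therefore choose the constraints at random, and extract a set of agents that depends only weakly on this choice.

\subsection{Star Forests}
We begin with the constraints that one valuation profile can impose.

\begin{lemma}\label{lem:star}
Let $H$ be additively strongly EFX-orientable, and assign to the agents distinct incident goods, called \emph{private}. Let $L\subseteq V$. For each $v\in L$, let $\pi(v)\in V\setminus L$ and let $g_v$ be a good containing $v$ and $\pi(v)$. Suppose that the $g_v$ are distinct and not private. Then some $B\subseteq V$ meets every good other than the $g_v$, and contains none of the pairs $\{v,\pi(v)\}$.
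\end{lemma}
\begin{proof}
Each agent values her private good at $1$. Both $v$ and $\pi(v)$ value $g_v$ at $2$, and we call $g_v$ \emph{contested}. All other values are $0$. Take an EFX orientation for these additive valuations, and let $Z$ be the set of agents who receive value $0$.

By Lemma~\ref{lem:basic}(a), the private good of an agent in $Z$ is the whole bundle of another agent, who is then also in $Z$. This defines an injection from $Z$ to itself, hence a bijection. So no agent in $Z$ holds a contested good.

If $v\in L$ does not hold $g_v$, she has value at most $1$, so the holder of $g_v$ has nothing else. That holder is not in $Z$, and so she is $\pi(v)$. Consequently, each agent $u\in\pi(L)$ either holds one contested good and nothing else, or every $v\in\pi^{-1}(u)$ holds $g_v$. In the second case $u$ has value at most $1$, so each such $v$ holds only $g_v$. We can therefore take $B$ to be the set of agents holding an uncontested good.
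\end{proof}

\subsection{A Random Star Forest}
For the next two lemmas, let $H$ be linear and additively strongly EFX-orientable, with rank at most $r$ and minimum degree at least $D\ge r$. Constants in $O(\cdot)$ depend only on $r$. We write $o(m)$ for a quantity bounded by $m$ times a function of $r$ and $D$ that tends to $0$ as $D\to\infty$. Since $Dn\le\sum_v d(v)\le rm$, we have $n=o(m)$.

Any $s$ agents meet at least $sD/r\ge s$ goods, so Hall's theorem lets us fix private goods. Number the agents $1,\dots,n$ in order of nonincreasing degree. Let $N(v)$ be the set of agents $u<v$ sharing a good with $v$, and put $b(v)=|N(v)|\le r\,d(v)$.

Each agent independently draws $\omega_v=(c_v,\pi(v))$, where $c_v$ is a fair bit and $\pi(v)$ is an independent uniform element of $N(v)$. If $N(v)$ is empty, we omit $\pi(v)$ and all terms involving it. Let $g_v$ be the good containing $v$ and $\pi(v)$. Call $v$ \emph{spoiled} if $g_v$ is private or equals $g_{v'}$ for some $v'\ne v$. Apply Lemma~\ref{lem:star} to
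\[
L=\{v:\ v\text{ is not spoiled},\ c_v=0,\ c_{\pi(v)}=1\}.
\]
This gives a set $B$ as a function of $\omega$. Let $x_v=\one[v\in B]$.

Independently of $\omega$, let $R$ contain each agent independently with probability $\delta=D^{-1/(2r)}$. For $S\subseteq V$, let $x[S,v]$ denote the list $(x_u:u\in S,\ u<v)$. For $0<\eta<1$, define
\[
\mu_v=\EE\big[x_v\mid R,\ x[R,v]\big],\qquad B_\eta=\{v:\mu_v\ge1-\eta\}.
\]
Let $P(\eta)$ be the number of pairs of agents of $B_\eta$ that share a good. We first show that there are few such pairs.

\begin{lemma}\label{lem:pairs}
$\EE P(\eta)\le O(\sqrt\eta)\,m+o(m)$.
\end{lemma}
\begin{proof}
Let $\mathcal G_v$ be the information consisting of $R$, $x[R,v]$, and $\omega_{<v}=(\omega_u)_{u<v}$. Let $\theta_v$ be the expected total variation distance between the law of $\omega_v$ given $\mathcal G_v$ and its unconditional law. As $\omega_v$ is independent of $(R,\omega_{<v})$, the chain rule for mutual information gives, for every $t\le n$,
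\[
\sum_{v\le t}I(\omega_v;\mathcal G_v)
\le\sum_{v\le t}I\big(\omega_v;x[R,t]\mid R,\omega_{<v}\big)
=I\big(\omega_{\le t};x[R,t]\mid R\big)\le\delta t.
\]
The last step holds because $x[R,t]$ has at most $\delta t$ bits on average. Pinsker's inequality and Cauchy--Schwarz give $\sum_{v\le t}\theta_v\le\sqrt\delta\,t$. The degrees are nonincreasing, so summation by parts yields
\begin{equation}\label{eq:theta}
\sum_v d(v)\theta_v\le\sqrt\delta\sum_v d(v)=o(m).
\end{equation}

Put $y_v=\one[v\in B_\eta]$. We estimate the expectation of
\[
W=\sum_v b(v)\,(1-c_v)\,c_{\pi(v)}\,y_v\,y_{\pi(v)}
\]
in two ways. The information $\mathcal G_v$ determines $y_v$, as well as $y_u$ and $c_u$ for $u<v$. Conditioning the $v$th term on $\mathcal G_v$ gives
\[
\EE W\ge\frac12\,\EE\sum_v y_v\sum_{u\in N(v)}c_uy_u-\sum_v b(v)\theta_v.
\]
The variables $y_u(c_u-\EE[c_u\mid\mathcal G_u])$ are martingale differences bounded by $1$, so they are orthogonal. Hence
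\[
\EE\Big|\sum_{u\in N(v)}y_u\big(c_u-\tfrac12\big)\Big|\le\sqrt{b(v)}+\sum_{u\in N(v)}\theta_u.
\]
The right sides sum to $o(m)$, by \eqref{eq:theta} and $\sum_v\sqrt{b(v)}\le\sqrt{nr^2m}$. Thus $\EE W\ge\frac14\EE P(\eta)-o(m)$.

For the upper bound, at most $2n$ goods are private or of the form $g_{v'}$, and each contains at most $r^2$ pairs. Conditioning on $\pi(v)$, which is independent of the other choices, gives
\[
\sum_v b(v)\Pr[v\text{ is spoiled}]\le2r^2n=o(m).
\]
An unspoiled $v$ contributing to $W$ lies in $L$, so $x_v=0$ or $x_{\pi(v)}=0$. Such agents therefore contribute at most
\[
\sum_u\big(b(u)+J_u\big)\,y_u(1-x_u),\qquad\text{where }J_u=\sum_{v:\,\pi(v)=u}b(v).
\]
The variable $J_u$ is a sum of at most $r\,d(u)$ independent terms, each of mean $1$ and variance at most $b(v)\le r\,d(u)$. So $\EE(b(u)+J_u)^2=O(d(u)^2)$. Also $\EE[y_u(1-x_u)]=\EE[y_u(1-\mu_u)]\le\eta$. Cauchy--Schwarz now gives $\EE W\le O(\sqrt\eta)\,m+o(m)$, and the lemma follows.
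\end{proof}

To show that $B_\eta$ meets most goods, we need a form of approximate independence. List the agents of a good $e$ as $e(1)<e(2)<\cdots$, and define
\[
\zeta_{e,j}=\big(x_{e(j)}-\mu_{e(j)}\big)\prod_{i<j}\big(1-x_{e(i)}\big).
\]

\begin{lemma}\label{lem:indep}
Fix $j\le k\le r$, and let $e$ range over the goods of size $k$. Then $\sum_e|\EE\zeta_{e,j}|=o(m)$. Moreover, for each $i$ with $j<i\le k$,
\[
\sum_{z\in V}\EE\Big|\sum_{e:\,e(i)=z}\zeta_{e,j}\Big|=o(m).
\]
\end{lemma}
\begin{proof}
Put $\kappa=D^{-1/4}$. If $U_1,\dots,U_d$ are disjoint sets of size at most $r$, with $d\ge D$, then every $\psi:2^V\to[0,1]$ satisfies
\begin{equation}\label{eq:plant}
\frac1d\sum_{s=1}^d\EE\psi(R\cup U_s)\le\EE\psi(R)+\kappa.
\end{equation}
Indeed, $\EE\psi(R\cup U_s)=\EE[\psi(R)\Lambda_s]$ with $\Lambda_s=\delta^{-|U_s|}\one[U_s\subseteq R]$. The $\Lambda_s$ are independent, with mean $1$ and variance at most $\sqrt D$, so their average has standard deviation at most $\kappa$.

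For an agent $w$, define
\[
\psi_w(S)=\EE\big[\EE[x_w\mid x[S,w]]^2\big],\qquad
\Delta_w(U)=\EE\big[\psi_w(R\cup U)-\psi_w(R)\big].
\]
Then $\Delta_w(U)$ is the mean square of $\EE[x_w\mid R,x[R\cup U,w]]-\mu_w$. So if $\Gamma$ is a function of $R$ and $x[R\cup U,w]$ with $|\Gamma|\le1$, then
\begin{equation}\label{eq:corr}
|\EE[\Gamma\,(x_w-\mu_w)]|\le\sqrt{\Delta_w(U)}.
\end{equation}
By linearity, the goods through an agent are disjoint apart from that agent. Apply \eqref{eq:plant} to $\psi_w$, which ignores $w$, and then to $S\mapsto\psi_w(S\cup e)$. For $z\in e$, we obtain
\begin{equation}\label{eq:delta}
\sum_{g\in E(w)}\Delta_w(g)\le\kappa\,d(w),\qquad
\sum_{g\in E(z)}\Delta_w(e\cup g)\le d(z)\big(\Delta_w(e)+\kappa\big).
\end{equation}
Let $\gamma_e=(\Delta_{e(j)}(e)+\kappa)^{1/2}$. The first bound gives $\sum_e\gamma_e^2\le(r+1)\kappa m$, so $\sum_e\gamma_e=o(m)$. Since $|\EE\zeta_{e,j}|\le\gamma_e$ by \eqref{eq:corr}, the first claim follows.

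Now let $Z_z=\sum_{e:\,e(i)=z}\zeta_{e,j}$. By linearity, the goods in this sum have distinct $j$th agents. If $e'(j)<e(j)$, then \eqref{eq:corr} gives $|\EE[\zeta_{e,j}\zeta_{e',j}]|\le\Delta_{e(j)}(e\cup e')^{1/2}$. The second bound in \eqref{eq:delta} and Cauchy--Schwarz therefore give
\[
\EE Z_z^2\le d(z)+2d(z)\sum_{e:\,e(i)=z}\gamma_e.
\]
A final use of Cauchy--Schwarz yields $\sum_z\EE|Z_z|\le(rm)^{1/2}\big(n+2\sum_e\gamma_e\big)^{1/2}=o(m)$.
\end{proof}

\begin{theorem}\label{thm:nec}
For every $r$ and $\epsilon>0$ there is a constant $D$ with the following property. If a linear hypergraph of rank at most $r$ is strongly EFX-orientable, or even additively so, then some set of agents meets all but $\epsilon m+Dn$ goods exactly once.
\end{theorem}
\begin{proof}
Repeatedly delete an agent of degree less than $D$ together with her goods. This removes at most $Dn$ goods. If nothing remains, we are done. Otherwise we are in the setting above, and it suffices to find a set with at most $\epsilon m$ exceptions.

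Let $1>\eta_1>\dots>\eta_{r+1}>0$, to be chosen below, and fix $k\le r$. For a good $e$ of size $k$, put $Y_{e,i}=\one[e(i)\in B_{\eta_i}]$ and $M_{e,j}=\prod_{i>j}(1-Y_{e,i})$. Summing over these goods, define
\[
A_j=\sum_e\EE\Big[M_{e,j}\prod_{i\le j}(1-x_{e(i)})\Big]\qquad(0\le j\le k).
\]
Then $A_k\le n$, because $B$ misses at most $n$ goods. Also, $A_0$ bounds the expected number of goods of size $k$ missed by $B_{\eta_1}$.

We have $\eta_j(1-Y_{e,j})\le1-\mu_{e(j)}=(1-x_{e(j)})+(x_{e(j)}-\mu_{e(j)})$. Therefore
\[
\eta_jA_{j-1}\le A_j+\sum_e\EE[M_{e,j}\zeta_{e,j}].
\]
Write $M_{e,j}=1-\sum_{i>j}Y_{e,i}+\rho_e$. The remainder $\rho_e$ is nonnegative and at most the number of pairs in $e\cap B_{\eta_{j+1}}$, so $\sum_e\rho_e\le P(\eta_{j+1})$. Furthermore, $|\zeta_{e,j}|\le1$, and $Y_{e,i}$ depends on $e$ only through $e(i)$. Lemmas~\ref{lem:pairs} and~\ref{lem:indep} thus give
\[
\eta_jA_{j-1}\le A_j+O(\sqrt{\eta_{j+1}})\,m+o(m).
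\]
Iterate this inequality and sum over $k$. Add the at most $P(\eta_1)$ goods that $B_{\eta_1}$ meets more than once. The expected number of goods that $B_{\eta_1}$ does not meet exactly once is then at most
\[
O\Big(\sqrt{\eta_1}+\sum_{j=1}^r\frac{\sqrt{\eta_{j+1}}}{\eta_1\cdots\eta_j}\Big)m+\frac{o(m)}{\eta_1\cdots\eta_r}.
\]
Choosing $\eta_1,\dots,\eta_{r+1}$ successively small, and then $D$ large, makes this at most $\epsilon m$.
\end{proof}

\section{Strong EFX Orientability: Sufficient Condition via Exact Transversals}\label{sec:suf}
We now turn an exact transversal into an EFX orientation. Our reductions need a version that tolerates exceptional goods, provided that somebody picks them.

\begin{lemma}\label{lem:pick}
Divide the agents into \emph{pickers} and \emph{collectors}, so that each collector shares at most one good with any other agent. In some order, let each picker take one most valuable remaining incident good, if any remains. If every unpicked good contains exactly one collector, then giving each such good to its collector yields an EFX orientation.
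\end{lemma}
\begin{proof}
Pickers hold at most one good, so it suffices to show that no agent $u$ envies a collector $v$. This is clear if $X_v\cap E(u)$ is empty. Otherwise $X_v\cap E(u)=\{g\}$ for an unpicked good $g$. Since $v$ is the only collector in $g$, agent $u$ is a picker. The good $g$ was available at her turn, so $f_u(X_u)\ge f_u(g)=f_u(X_v)$.
\end{proof}

\begin{theorem}\label{thm:suf}
A linear hypergraph with an exact transversal is strongly EFX-orientable.
\end{theorem}
\begin{proof}
Use the transversal as the set of collectors in Lemma~\ref{lem:pick}.
\end{proof}

This construction only uses each agent's ranking of single goods. On linear hypergraphs, that is no restriction.

\begin{proposition}\label{prop:add}
A linear hypergraph is strongly EFX-orientable if and only if it is additively strongly EFX-orientable.
\end{proposition}
\begin{proof}
Assume the additive property, and let $f$ be a monotone profile. For each $u$, list $E(u)$ in nondecreasing order of $f_u(g)$ and assign the additive values $2,4,8,\dots$ in that order. Let $X$ be EFX for these values. To check $X$ for $f$, we only need to consider $u\ne v$ with $|X_v|\ge2$ and $X_v\cap E(u)=\{g\}$. By Lemma~\ref{lem:basic}(a), the additive value of $X_u$ is at least that of $g$. So $X_u$ contains a good listed after $g$, and $f_u(X_u)\ge f_u(g)=f_u(X_v)$. The converse is immediate.
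\end{proof}

\section{Additive Valuations: Encoding Circuits}\label{sec:add}
Both of our reductions use a linear hypergraph that simulates a circuit. Let $\Psi(\sigma,w)$ be a Boolean circuit. We call the bit string $\sigma$ a \emph{state}, and say that it is \emph{accepted} if $\Psi(\sigma,w)=1$ for some $w$.

First convert $\Psi$ to a 3-CNF formula by adding a variable for each gate and padding short clauses with repeated literals. Then apply the standard reduction to one-in-three satisfiability (cf.\ \cite{Sch78}). It replaces a clause $\alpha\vee\beta\vee\gamma$ by the triples
\[
(\neg\alpha,z_1,z_2),\qquad(\beta,z_2,z_3),\qquad(\neg\gamma,z_3,z_4)
\]
with fresh variables $z_1,\dots,z_4$. These can be set to make exactly one literal of each triple true if and only if the clause holds. So $\sigma$ is accepted exactly when it extends to an assignment with one true literal in every triple. Each triple involves three distinct variables.

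The \emph{controller} of $\Psi$ is the following hypergraph.
\begin{itemize}
\item Each variable $z$ has its own even cycle, of length at least four and long enough for the choices below. Its agents are labeled $z$ and $\neg z$ alternately. Its edges are alternately called \emph{prizes} and \emph{blanks}, so each agent has one of each.
\item Each triple has a good consisting of three agents labeled by its literals. No agent is used for two triples.
\item For each bit $\sigma_i$ of the state, one agent labeled $\sigma_i$ and used for no triple is a \emph{terminal}. We regard $\sigma_i$ as the state of this terminal.
\end{itemize}
The controller is linear, has rank and maximum degree at most three, and can be built in polynomial time. Distinct terminals lie on distinct cycles.

\begin{lemma}\label{lem:complete}
If $\sigma$ is accepted, then the controller has an exact transversal whose terminals are exactly those in state $1$.
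\end{lemma}
\begin{proof}
Extend $\sigma$ to an assignment with one true literal in each triple, and take the agents labeled by true literals.
\end{proof}

We will extend the controller by new agents and goods, so that each terminal lies in exactly one new good and no other controller agent lies in any. Besides her prize and blank, a controller agent then has at most one further good, her \emph{third good}. Her \emph{standard valuation} is additive, with value $2$ for the prize, $1$ for the third good, and $0$ for the blank. In an orientation she is a \emph{winner} if she holds her prize, and a \emph{loser} otherwise. The \emph{state of the orientation} assigns $0$ to winning terminals and $1$ to losing terminals.

\begin{lemma}\label{lem:sound}
In such an extension, suppose that the controller agents have their standard valuations. Then every EFX orientation has the following properties.
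\begin{enumerate}
\item[(a)] A winner holds only her prize, and a loser holds her blank.
\item[(b)] If the third good of a loser is held by another agent, that agent holds nothing else.
\item[(c)] The state of the orientation is accepted.
\end{enumerate}
\end{lemma}
\begin{proof}
Each prize joins a winner to a loser, whose value is at most $1$. By Lemma~\ref{lem:basic}(a), the winner holds only the prize. So all blanks are held by losers. A cycle has equally many blanks and losers, and each loser lies in just one blank. Hence every loser holds her blank, proving (a). A loser without her third good has value $0$, so Lemma~\ref{lem:basic}(a) gives (b).

By (a), every edge of a cycle contains exactly one loser. Thus the losers on the cycle are precisely the agents with one of the two labels. Make that literal true. The good of a triple is held by a loser, who also holds her blank. By (b), it contains no other loser. So every triple has exactly one true literal, proving (c).
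\end{proof}

\begin{theorem}\label{thm:pi2}
Recognizing additively strongly EFX-orientable hypergraphs is $\Pi_2^p$-complete, and so is recognizing strongly EFX-orientable linear hypergraphs. Both problems remain hard for linear hypergraphs of rank and maximum degree at most three.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:add}, it suffices to treat the additive property. Which orientations are EFX is determined by the signs of linear forms in the values, with coefficients in $\{0,\pm1\}$. After scaling, a realizable sign pattern is a feasible system of constraints of the forms $\ge1$, $\le-1$, and $=0$ in nonnegative variables. By Cramer's rule it has a solution of polynomial bit length. So we may quantify universally over short profiles and existentially over orientations. This proves membership in $\Pi_2^p$.

For hardness, take a sentence $\forall x\,\exists w\,\Phi(x,w)$ with $\Phi$ a Boolean formula. Deciding its truth is $\Pi_2^p$-complete \cite{Sto76}. For each bit $x_i$ we use two terminals $t_{i,0},t_{i,1}$, a new agent $s_i$, and new goods $h_{i,\beta}=\{s_i,t_{i,\beta}\}$ for $\beta=0,1$. A state \emph{encodes} $x$ if each $t_{i,x_i}$ is in state $0$ and each $t_{i,1-x_i}$ is in state $1$. Attach the controller accepting exactly the encodings of those $x$ for which $\exists w\,\Phi(x,w)$ holds. The result is linear, with rank and maximum degree at most three.

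Suppose that the sentence is true, and take any valuations. Define $x$ so that $h_{i,x_i}$ is a favorite good of $s_i$. Its encoding is accepted, so let the collectors be the transversal from Lemma~\ref{lem:complete}. Let the agents $s_i$ pick first, taking the goods $h_{i,x_i}$. Every other good contains exactly one collector, and Lemma~\ref{lem:pick} applies.

Suppose instead that the sentence fails at $x$. Give the controller agents their standard valuations. Let $s_i$ be additive, valuing $h_{i,x_i}$ at $1$ and her other good at $0$. By Lemma~\ref{lem:sound}(c), the state of an EFX orientation encodes a string that differs from $x$ at some $i$. Then $t_{i,1-x_i}$ is a winner, so $s_i$ holds $h_{i,1-x_i}$. Also $t_{i,x_i}$ is a loser, so by Lemma~\ref{lem:sound}(a,b) she holds both $h_{i,x_i}$ and her blank. Since $s_i$ has value $0$, this contradicts Lemma~\ref{lem:basic}(a).
\end{proof}

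\section{General Valuations: Agents as Provers}\label{sec:gen}
In the last proof, the valuation of $s_i$ chose one bit. We now make the valuations of two agents choose an entire Boolean function. We reduce from oracle-3-satisfiability.

\begin{lemma}[Babai, Fortnow, and Lund \cite{BFL91}]\label{lem:bfl}
The following problem is NEXP-complete under polynomial-time many-one reductions. The input is a Boolean formula $\Phi(w,x_1,x_2,x_3,y_1,y_2,y_3)$, where $w$ is a bit string, $x_j\in\{0,1\}^\nu$, and $y_j\in\{0,1\}$. The question is whether $\Phi$ has an \emph{oracle}, meaning a function $\varphi:\{0,1\}^\nu\to\{0,1\}$ with
\[
\Phi\big(w,x_1,x_2,x_3,\varphi(x_1),\varphi(x_2),\varphi(x_3)\big)=1\qquad\text{for all }w,x_1,x_2,x_3.
\]
\end{lemma}

We say that three pairs $(x_j,y_j)$ \emph{refute} $\Phi$ if $x_i=x_j$ and $y_i\ne y_j$ for some $i,j$, or if they make $\Phi$ false for some $w$. If $\varphi$ is an oracle, then pairs of the form $(x_j,\varphi(x_j))$ never refute $\Phi$. If there is no oracle, then for any three functions $\varphi_1,\varphi_2,\varphi_3$ some pairs $(x_j,\varphi_j(x_j))$ refute $\Phi$. Indeed, either the functions disagree at some point, or they all equal one function that is not an oracle.

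\subsection{The Construction}
Choose a prime $\ell=2k+1=O(\nu)$ with $k\ge\max\{\nu,2\}$. A \emph{gadget} has two new agents $p,q$ and the following new goods:
\begin{itemize}
\item two \emph{outside goods} $o_p=\{p,a,a'\}$ and $o_q=\{q,b,b'\}$;
\item a set $Q$ of $\ell^2$ \emph{shared goods}, indexed by $\mathbb F_\ell^2$, each of the form $g=\{p,q,c_g\}$.
\end{itemize}
Here $a,a',b,b'$ and the $c_g$ are distinct terminals. For $x=(\xi_1,\dots,\xi_\nu)\in\{0,1\}^\nu$, let $T(x)\subseteq Q$ be the graph of the polynomial $\sum_i\xi_it^{i-1}$ over $\mathbb F_\ell$. Distinct polynomials of degree less than $\nu$ agree at fewer than $\nu$ points, so
\begin{equation}\label{eq:code}
|T(x)|=2k+1,\qquad |T(x)\cap T(x')|\le k\quad\text{for }x\ne x'.
\end{equation}

We use two kinds of states for the terminals of a gadget.
\begin{itemize}
\item In a \emph{test state for $g\in Q$}, exactly one of $a,a'$ and exactly one of $b,b'$ is in state $1$. The terminal $c_g$ is in state $0$, and every other $c_{g'}$ is in state $1$.
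\item In the \emph{query state $(x,y)$}, the terminal $a$ is in state $y$, and $a',b,b'$ are in state $0$. A terminal $c_g$ is in state $0$ if and only if $g\in T(x)$.
\end{itemize}

The hypergraph $H_\Phi$ consists of three disjoint gadgets attached to one controller. The controller accepts a state exactly when both of the following hold:
\begin{enumerate}
\item each gadget is in a test state or a query state;
\item some gadget is in a test state, or the three query states refute $\Phi$.
\end{enumerate}
A polynomial-size circuit with auxiliary inputs $w,x_1,x_2,x_3$ checks these conditions, so $H_\Phi$ can be built in polynomial time. It has rank three, and only the six agents $p,q$ have degree greater than three. Two agents share more than one good only if they are the pair $p,q$ of a gadget.

\subsection{From Oracles to Valuations}
We first show that valuations can rule out all test states and dictate the answer to every query.

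\begin{lemma}\label{lem:bad}
If $\Phi$ has an oracle, then $H_\Phi$ is not strongly EFX-orientable.
\end{lemma}
\begin{proof}
Let $\varphi$ be an oracle. Call $Z\subseteq Q$ \emph{marked} if $|Z|=k+1$ and $Z\subseteq T(x)$ for some $x$ with $\varphi(x)=1$. Put $h(Z)=|Z|+\frac12$ if $Z$ is marked, and $h(Z)=|Z|$ otherwise. Give the controller agents their standard valuations, and in each gadget use the monotone valuations
\begin{align*}
f_p(Y)&=\max\big\{h(Y\cap Q),\ (k+\tfrac54)\,\one[o_p\in Y]\big\},\\
f_q(Y)&=\max\big\{|Y\cap Q|,\ \tfrac32\,\one[o_q\in Y]\big\}.
\end{align*}
Suppose that $X$ is an EFX orientation. Its state is accepted, by Lemma~\ref{lem:sound}(c).

Assume first that a gadget is in a test state for $g$. Since $c_g$ is a winner, $g$ is held by some $u\in\{p,q\}$. Every other good of $E(u)$ is the third good of a loser, so $X_u=\{g\}$ by Lemma~\ref{lem:sound}(b). Thus $o_u$ is held by its losing terminal, along with her blank. As $f_u(o_u)>1=f_u(g)$, this contradicts Lemma~\ref{lem:basic}(a).

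So every gadget is in some query state $(x,y)$. We claim that $y=\varphi(x)$. Both $b$ and $b'$ are winners, so $o_q\in X_q$. By Lemma~\ref{lem:basic}(b), $p$ does not envy $q$. The terminals of the goods in $T(x)$ are also winners, so $T(x)\subseteq X_p\cup X_q$. If $|X_p|\le1$, then
\[
f_p(X_q)\ge2k>k+\tfrac54\ge f_p(X_p),
\]
which is impossible. Hence $|X_p|\ge2$. Since also $o_q\in X_q$, Lemma~\ref{lem:sound}(b) shows that neither $p$ nor $q$ holds the third good of a loser. In particular, $P=X_p\cap Q$ and $X_q\cap Q$ partition $T(x)$, and
\begin{equation}\label{eq:q}
f_q(X_q)=\max\{2k+1-|P|,\ \tfrac32\}.
\end{equation}

\emph{Case 1: $y=0$.} Both $a$ and $a'$ are winners, so $o_p\in X_p$. By Lemma~\ref{lem:basic}(b), $q$ does not envy $p$, and \eqref{eq:q} gives $|P|\le k$. Thus $f_p(X_p)=k+\frac54$, and $q$ holds at least $k+1$ goods of $T(x)$. If $\varphi(x)=1$, then $X_q$ contains a marked set, worth $k+\frac32$ to $p$. Since $p$ does not envy $q$, we must have $\varphi(x)=0$.

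\emph{Case 2: $y=1$.} Now $o_p$ is the third good of the loser $a$, so $X_p=P$. Since $a'$ is a winner, $a$ holds $o_p$ along with her blank. Lemma~\ref{lem:basic}(a) gives $h(P)\ge k+\frac54$. On the other hand, EFX requires $f_q(X_q)\ge|P|-1$, so $|P|\le k+1$ by \eqref{eq:q}. Hence $P$ is marked, say $P\subseteq T(x')$ with $\varphi(x')=1$. As $P\subseteq T(x)$, \eqref{eq:code} forces $x'=x$, and so $\varphi(x)=1$.

This proves the claim. The three query states therefore do not refute $\Phi$. So the state of $X$ is not accepted, a contradiction.
\end{proof}

\subsection{From Valuations to Oracles}
For the converse we must handle every monotone profile. We use the existence of EFX allocations for two agents with the same valuation.

\begin{lemma}[Plaut and Roughgarden \cite{PR20}]\label{lem:cut}
For every monotone valuation $f$, every finite set of goods can be split into two possibly empty parts $L,S$ such that $f(L)\ge f(S)$, and $f(S)\ge f(L-g)$ for all $g\in L$.
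\end{lemma}

\begin{lemma}\label{lem:good}
If $\Phi$ has no oracle, then $H_\Phi$ is strongly EFX-orientable.
\end{lemma}
\begin{proof}
Fix arbitrary monotone valuations. Call a terminal \emph{greedy} if her third good is one of her most valuable single goods. Call a gadget \emph{tame} if none of $a,a',b,b'$ is greedy, and
\[
f_p(o_p)\ge f_p(g)\quad\text{and}\quad f_q(o_q)\ge f_q(g)\qquad\text{for all }g\in Q.
\]
Otherwise call it \emph{wild}. We choose a state for each gadget, and then apply Lemma~\ref{lem:pick} with terminals in state $0$ as pickers and terminals in state $1$ as collectors.
\medskip

\emph{Step 1: a wild gadget can use a test state.} Test states are symmetric between the two sides of the gadget. So we may assume that one of $a,a'$ is greedy, or that $p$ prefers some shared good to $o_p$. Let $g$ be a most valuable good of $Q$ for $p$.

If one of $a,a'$ is greedy, choose a test state for $g$ in which that terminal is a picker. She picks $o_p$, and then $p$ picks $g$. Otherwise choose any test state for $g$, and let $p$ pick $g$ at once. In both cases these \emph{opening picks} are most valuable remaining goods. Every good of the gadget except $g$ contains exactly one collector, and $g$ has been picked.
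\medskip

\emph{Step 2: a tame gadget defines a function.} For each $x\in\{0,1\}^\nu$, let
\[
U(x)=\{g\in T(x):c_g\text{ is not greedy}\}.
\]
Fix a split $L(x),S(x)$ of $U(x)$ by applying Lemma~\ref{lem:cut} to $f_q$. Define
\[
\varphi(x)=\one\big[f_p(L(x))>f_p(o_p)\big].
\]
This function depends only on the valuations, and not on the states of the other gadgets. For the query state $(x,\varphi(x))$, we prescribe the following bundles.

If $\varphi(x)=0$, put $X_p=S(x)+o_p$ and $X_q=L(x)+o_q$. Neither agent envies the other, since $f_p(L(x))\le f_p(o_p)$ and $f_q(S(x))\le f_q(L(x))$.

If $\varphi(x)=1$, give $p$ whichever of $L(x),S(x)$ she prefers, and give $q$ the other part and $o_q$. Then $p$ does not envy $q$. By Lemma~\ref{lem:cut}, $q$ does not prefer any proper subset of $X_p$ to $X_q$.

In both cases EFX holds between $p$ and $q$. Also $f_p(X_p)\ge f_p(o_p)$ and $f_q(X_q)\ge f_q(o_q)$. By tameness,
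\begin{equation}\label{eq:content}
f_u(X_u)\ge f_u(g)\qquad\text{for }u\in\{p,q\}\text{ and every good }g.
\end{equation}

\emph{Step 3: the other goods.} If all three gadgets are tame, let $\varphi_1,\varphi_2,\varphi_3$ be their functions. Since $\Phi$ has no oracle, we can choose $x_1,x_2,x_3$ so that the pairs $(x_j,\varphi_j(x_j))$ refute $\Phi$. If some gadget is wild, choose the $x_j$ of the tame gadgets arbitrarily. Put each tame gadget in its query state $(x_j,\varphi_j(x_j))$, and each wild gadget in its test state from Step~1. This state is accepted. Let the collectors be the transversal given by Lemma~\ref{lem:complete}.

Give the agents $p,q$ of each tame gadget their bundles from Step~2. Form $H'$ by deleting the goods in these bundles and removing these agents, both from $V$ and from the remaining edges. All agents of $H'$ other than the collectors are pickers.

First make the opening picks of the wild gadgets. Next, each terminal picker of a tame gadget takes her third good if she is greedy, and the better of her prize and blank otherwise. A greedy picker here is some $c_g$ with $g\in T(x_j)\setminus U(x_j)$, so her good is still present. Distinct terminals lie on distinct cycles, so these picks do not collide. Thus each terminal picker of a tame gadget gets one of her most valuable single goods in all of $H_\Phi$. The remaining pickers follow in any order.

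Every unpicked good of $H'$ contains exactly one collector. For the controller this is Lemma~\ref{lem:complete}, and for wild gadgets it is Step~1. In a tame gadget, the unpicked goods are the $g\in Q\setminus T(x_j)$, each with collector $c_g$, and also $o_p$ when $\varphi_j(x_j)=1$, with collector $a$. Each collector is a controller agent, so she shares at most one good with any other agent. Lemma~\ref{lem:pick} therefore gives an EFX orientation of $H'$.
\medskip

\emph{Step 4: restoring the removed agents.} Let $u$ be a removed agent, and let $v\ne u$ be any agent other than her partner. They share at most one good, so $u$ does not envy $v$, by \eqref{eq:content}. If $X_u$ contains a good of $E(v)$, then Step~2 shows that $v$ is a terminal of the same gadget in state $0$. She has picked a most valuable single good, so she does not envy $u$. Otherwise $X_u$ is irrelevant to $v$. Partners were checked in Step~2, so the combined orientation of $H_\Phi$ is EFX.
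\end{proof}

The main theorem now follows.

\begin{theorem}\label{thm:main}
Recognizing strongly EFX-orientable hypergraphs is coNEXP-complete. It remains so for hypergraphs of rank three in which all but six agents have degree at most three.
\end{theorem}
\begin{proof}
EFX depends only on each agent's weak order on bundles, so all values may be taken in $\{0,\dots,2^m\}$. A nondeterministic exponential-time algorithm can guess the valuation tables, check that they are valid, and check that none of the at most $n^m$ orientations is EFX. So the problem is in coNEXP. By Lemmas~\ref{lem:bad} and~\ref{lem:good}, $H_\Phi$ is strongly EFX-orientable if and only if $\Phi$ has no oracle. Hardness follows from Lemma~\ref{lem:bfl}.
\end{proof}

\begin{corollary}\label{cor:nochar}
Strong EFX-orientability of hypergraphs of rank three is in neither NP nor coNP. In particular, it is not equivalent to excluding a polynomial-time recognizable family of subhypergraphs. Moreover, for some $c>0$, no algorithm decides it in time $O(2^{N^c})$ on inputs of length $N$.
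\end{corollary}
\begin{proof}
Membership in coNP would give $\mathrm{NEXP}\subseteq\mathrm{NP}$. Membership in NP would give $\mathrm{NEXP}\subseteq\mathrm{coNP}\subseteq\mathrm{coNEXP}\subseteq\mathrm{NP}$. Both contradict the nondeterministic time hierarchy theorem \cite{SFM78}. Excluding a polynomial-time recognizable family is a coNP property. Finally, by the deterministic time hierarchy theorem \cite{HS65}, some language in EXP is not decidable in time $O(2^N)$. It reduces to our problem with polynomial blowup, which gives $c$.
\end{proof}

\section{Discussion}\label{sec:disc}
Strong EFX-orientability can be decided in polynomial time on simple graphs \cite{Zen26}. We have shown that at rank three it is $\Pi_2^p$-complete on linear hypergraphs and coNEXP-complete in general. So an efficiently checkable description of the hypergraphs that guarantee an EFX orientation must be approximate, or confined to a subclass. Theorems~\ref{thm:nec} and~\ref{thm:suf} show that the link with bipartiteness found in \cite{ZM24} survives in approximate form on linear hypergraphs of bounded rank.

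Several questions remain. We do not know whether the term $\epsilon m$ can be removed from Theorem~\ref{thm:nec}, or whether that theorem needs linearity. We also do not know whether strongly EFX-orientable $3$-uniform hypergraphs have bounded chromatic number. Finally, our reductions rely on every good going to an incident agent. It would be interesting to determine the complexity of recognizing the hypergraphs that guarantee an unrestricted EFX allocation.

\end{document}
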